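\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\fb}{\mathsf{fb}}
\newcommand{\Cfb}{\mathcal C^{\mathsf{fb}}}
\newcommand{\Cno}{\mathcal C^{\text{\sf wo-fb}}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Noisy Feedback Threshold for Gaussian Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pillai and Prabhakaran proved that passive feedback from the stronger receiver of a two-user scalar Gaussian broadcast channel, corrupted by independent Gaussian noise, leaves the capacity region unchanged once the feedback noise variance reaches an explicit threshold. Their theorem covers a range of nonnegative correlations between the forward noises. We give a short, self-contained proof that needs no restriction on the correlation. The threshold says exactly that a certain $2\times2$ matrix is a covariance matrix, and this allows us to assume that the channel is physically degraded. Fano's inequality and superposition coding then finish the proof. No entropy power inequality is used, and the capacity region is never computed.
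\end{abstract}

\section{Introduction}

Whether feedback helps on a broadcast channel (BC) depends on how the outputs are coupled. El~Gamal proved that it does not help when the channel is physically degraded, first for discrete channels~\cite{ElGamal78} and then, by a variant of the entropy power inequality (EPI), for the Gaussian broadcast channel (GBC)~\cite{ElGamal81}. On the other hand, Ozarow and Leung~\cite{OzarowLeung84} found that perfect feedback does help on other GBCs, including those with independent noises. Pillai and Prabhakaran~\cite{PP15} discovered that noise on the feedback link can remove the gain entirely. For a range of noise correlations, they gave a threshold on the feedback noise variance beyond which passive feedback from the stronger receiver is useless.

The proof in~\cite{PP15} splits the forward noises into independent parts, reveals the feedback noise to the stronger receiver, and exchanges one noise for another inside a conditional entropy. It then proves El~Gamal's variant of the EPI by induction on the blocklength, and uses it to recover the formula for the capacity region. Ravi, Pillai, Prabhakaran and Wigger~\cite{RPPW21} gave two further proofs for independent forward noises. The shorter one~\cite[Sec.~IV-A]{RPPW21} is the closest to ours. It gives the stronger receiver two outputs, and compares this augmented channel with a physically degraded vector channel. It then quotes El~Gamal's feedback theorems and the capacity region of the vector GBC. The other~\cite[Sec.~IV-B]{RPPW21} allows feedback from both receivers and relies on an EPI. Ramachandran and Pillai~\cite{RP17} avoid the EPI in the physically degraded case, but put in its place a proof of Gaussian optimality through concave envelopes.

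This paper shortens the argument in two ways. First, the threshold is the nonnegativity of a $2\times 2$ determinant. Read in this way, it produces a physically degraded \emph{scalar} channel at once, with no splitting of noises and no augmented receiver. Second, the equality of two regions can be proved without computing either of them. Every feedback code yields a single-letter input distribution, in general not Gaussian, and superposition coding with that very distribution attains the same rates without feedback. Nothing therefore has to take the place of the EPI.

The individual tools are known. Changing the joint law of the outputs while keeping what each receiver sees goes back to Cover~\cite{Cover72} and Sato~\cite{Sato78}, and is used with feedback in~\cite[Theorem~4]{RPPW21}. Our degraded noise is implicit in the manipulations of~\cite{PP15,RPPW21}, for the correlations treated there. The two chain-rule bounds are those of~\cite{ElGamal78}, and superposition coding is due to Cover~\cite{Cover72} and Bergmans~\cite{Bergmans73}. We prove everything that we take from these works.

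Section~\ref{sec:model} sets up the model, and Section~\ref{sec:thresh} states and proves the theorem. Section~\ref{sec:other} recovers two other converses from~\cite{PP15,RPPW21} by the same argument. We close in Section~\ref{sec:conc}.

\section{System Model}\label{sec:model}

At time $i$, receiver $j\in\{1,2\}$ observes $Y_{ji}=X_i+Z_{ji}$, where $X_i$ is the real channel input. The pair $(Z_1,Z_2)$ is zero-mean jointly Gaussian, with variances $0<\sigma_1^2\le\sigma_2^2$ and correlation coefficient $\rho$. The feedback noise $Z_{\fb}\sim\mathcal N(0,\sigma_{\fb}^2)$ is independent of $(Z_1,Z_2)$. The noise triples are independent and identically distributed (i.i.d.) over time, and independent of the messages.

A code of length $n$ carries independent uniform messages $W_1,W_2$, where $W_j$ takes $\lceil 2^{nR_j}\rceil$ values. Writing $A^i$ for $(A_1,\dots,A_i)$, the encoder sends
\begin{equation}\label{eq:enc}
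X_i=g_i(W_1,W_2,Y_1^{i-1}+Z_{\fb}^{i-1}),
\end{equation}
subject to $\sum_{i=1}^n\E X_i^2\le nP$, where $P>0$. Receiver $j$ estimates $W_j$ from $Y_j^n$, and $P_e(n)$ is the probability that at least one estimate is wrong. Logarithms are to base~$2$.

\begin{defn}
A pair of nonnegative rates $(R_1,R_2)$ is achievable if some sequence of codes with these rates has $P_e(n)\to0$. The closure of the set of achievable pairs is denoted by $\Cfb$. The region $\Cno$ is defined in the same way, using only encoders that ignore the feedback.
\end{defn}

By definition $\Cno\subseteq\Cfb$, so only the reverse inclusion will need proof.

\section{The Feedback Noise Threshold}\label{sec:thresh}

The following is~\cite[Theorem~1]{PP15}, without its assumption that $0\le\rho\le\sigma_1/\sigma_2$.

\begin{theorem}\label{thm:main}
Let $0<\sigma_1^2\le\sigma_2^2$ and $-1\le\rho\le1$. Then $\Cfb=\Cno$ whenever
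\begin{equation}\label{eq:thresh}
\sigma_{\fb}^2\,(\sigma_2^2-\sigma_1^2)\ \ge\ (\sigma_1^2-\rho\sigma_1\sigma_2)^2 .
\end{equation}
\end{theorem}

For $\sigma_1<\sigma_2$, dividing by $\sigma_1^2(\sigma_2^2-\sigma_1^2)$ puts \eqref{eq:thresh} in the form used in~\cite{PP15},
\[
\frac{\sigma_{\fb}^2}{\sigma_1^2}\ \ge\ \frac{(1-\rho\,\sigma_2/\sigma_1)^2}{\sigma_2^2/\sigma_1^2-1}.
\]
For $\sigma_1=\sigma_2$, condition \eqref{eq:thresh} holds only when $\rho=1$. The channel with $Z_2=2Z_1$, which~\cite{PP15} mentions as outside its scope, is covered when $\sigma_{\fb}^2\ge\sigma_1^2/3$.

\begin{IEEEproof}
Fix a feedback code of length $n$, and let $r_j=\frac1n I(W_j;Y_j^n)$. We will show that $(r_1,r_2)\in\Cno$. This suffices: along a sequence of codes with $P_e(n)\to0$, Fano's inequality gives $r_j\to R_j$, and $\Cno$ is closed.

\smallskip
\emph{Step 1: The channel may be taken physically degraded.}
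Let $F=Z_1+Z_{\fb}$. The $i$th feedback symbol is $X_i+F_i$, so unrolling \eqref{eq:enc} expresses $X_i$ as a function of $(W_1,W_2,F^{i-1})$ that is determined by the code. Hence $r_j$ and the transmit power depend on the noise distribution only through the law of $(Z_j,F)$.

The matrix
\[
K=\begin{bmatrix}
\sigma_2^2-\sigma_1^2 & \rho\sigma_1\sigma_2-\sigma_1^2\\
\rho\sigma_1\sigma_2-\sigma_1^2 & \sigma_{\fb}^2
\end{bmatrix}
\]
has a nonnegative diagonal, and \eqref{eq:thresh} says that $\det K\ge0$. We can therefore take $(D,Z_{\fb})\sim\mathcal N(0,K)$ independent of $Z_1$. The law of $(Z_1,F)$ is as before, and
\begin{align*}
\Var(Z_1+D)&=\sigma_2^2=\Var(Z_2),\\
\Cov(Z_1+D,F)&=\rho\sigma_1\sigma_2=\Cov(Z_2,F).
\end{align*}
Thus the zero-mean Gaussian pairs $(Z_1+D,F)$ and $(Z_2,F)$ have the same law. Using i.i.d.\ copies of $(Z_1,D,Z_{\fb})$, we may replace $Z_2$ by $Z_1+D$ without changing $r_1$, $r_2$ or the power. From now on, $Y_{2i}=Y_{1i}+D_i$.

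\smallskip
\emph{Step 2: Reduction to one channel use.}
Let $U_i=(W_2,Y_1^{i-1},Y_2^{i-1})$. The triple $(W_1,U_i,X_i)$ is a function of the messages and of the noises before time $i$. So this triple, $Z_{1i}$ and $D_i$ are mutually independent, and
\begin{equation}\label{eq:markov}
(W_1,U_i)\to X_i\to Y_{1i}\to Y_{2i}
\end{equation}
is a Markov chain. By the independence of the messages, the chain rule and \eqref{eq:markov},
\begin{align*}
nr_1&\le I(W_1;Y_1^n,Y_2^n|W_2)\\
&=\sum_{i=1}^n I(W_1;Y_{1i},Y_{2i}|U_i)\le\sum_{i=1}^n I(X_i;Y_{1i}|U_i),\\
nr_2&=\sum_{i=1}^n I(W_2;Y_{2i}|Y_2^{i-1})\le\sum_{i=1}^n I(U_i;Y_{2i}).
\end{align*}
Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $X=X_Q$, $Y_j=Y_{jQ}$ and $U=(Q,U_Q)$, padded with zeros to a fixed length. Then $\E X^2\le P$, each $Y_j-X\sim\mathcal N(0,\sigma_j^2)$ is independent of $(U,X)$, and
\begin{equation}\label{eq:single}
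r_1\le I(X;Y_1|U),\qquad r_2\le I(U;Y_2).
\end{equation}

\smallskip
\emph{Step 3: These rates need no feedback.}
We apply the direct part of the superposition coding theorem to this pair $(U,X)$.

\begin{lemma}[Superposition coding~\cite{Cover72,Bergmans73}]\label{lem:sup}
Let $U$ be a random vector and $X$ a real random variable with $\E X^2\le P$. Let each $Y_j-X\sim\mathcal N(0,\sigma_j^2)$ be independent of $(U,X)$, where $0<\sigma_1^2\le\sigma_2^2$. Then every nonnegative pair $(r_1,r_2)$ satisfying \eqref{eq:single} lies in $\Cno$, for any value of $\rho$.
\end{lemma}

This standard fact is usually stated for finite alphabets~\cite[Ch.~5]{ElGamalKim11}, so we include its random coding proof in the appendix. It gives $(r_1,r_2)\in\Cno$, as required.
\end{IEEEproof}

\section{Other Feedback Models}\label{sec:other}

Steps~2 and~3 make no use of the form of the feedback. To treat another model, it is enough to find a substitute for Step~1. We give two examples, with $\Cfb$ and $\Cno$ now referring to the model at hand. In both, all the noises of the model are mutually independent, i.i.d.\ over time, and zero-mean Gaussian with positive finite variances.

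\subsection{Vector Broadcast Channel}

Let receiver~1 observe $Y_1=(X+Z_{11},X+Z_{12})$, with noise variances $\sigma_{11}^2$ and $\sigma_{12}^2$, and let receiver~2 observe $Y_2=X+Z_2$. Only $X+Z_{12}$ is fed back, causally and without noise.

\begin{theorem}[{\cite[Theorem~3]{PP15}}]
In this model, $\Cfb=\Cno$ if $\sigma_{11}^2\le\sigma_2^2$.
\end{theorem}

\begin{IEEEproof}
The inputs depend on the noise only through $F=Z_{12}$. Replace $Z_2$ by $Z_{11}+D$, where $D\sim\mathcal N(0,\sigma_2^2-\sigma_{11}^2)$ is independent of $(Z_{11},Z_{12})$. This preserves the law of $(Z_2,F)$ and gives \eqref{eq:markov}. Steps~2 and~3, including the proof of Lemma~\ref{lem:sup}, apply unchanged with the vector $Y_1$.
\end{IEEEproof}

\subsection{Feedback from Both Receivers}

Return to the scalar channel, with $\rho=0$. For $j=1,2$, let the encoder causally observe $Y_j+Z_{\fb j}$, where $Z_{\fb j}$ has variance $\sigma_{\fb j}^2$. The authors of~\cite{RPPW21} note that their reduction to a degraded channel does not apply as it stands to this model, and they prove the following with an EPI.

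\begin{theorem}[{converse part of~\cite[Theorem~1]{RPPW21}}]
In this model, $\Cfb=\Cno$ if
\begin{equation}\label{eq:two}
\frac{\sigma_2^2}{\sigma_1^2}\ge\left(1+\frac{\sigma_1^2}{\sigma_{\fb1}^2}\right)\left(1+\frac{\sigma_2^2}{\sigma_{\fb2}^2}\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The inputs depend on the noise only through $F=(F_1,F_2)$, where $F_j=Z_j+Z_{\fb j}$. Write $Z_j=\E[Z_j|F_j]+N_j$. The pair $(N_1,N_2)$ is Gaussian and independent of $F$, with $\Var(N_j)=\sigma_j^2/(1+\sigma_j^2/\sigma_{\fb j}^2)$. Condition \eqref{eq:two} says that $\Var(N_1)\Var(N_2)\ge\sigma_1^4$. We may therefore change $\Cov(N_1,N_2)$ from $0$ to $\sigma_1^2$, keeping the pair Gaussian and independent of $F$. This preserves the law of each $(Z_j,F)$. Since $F_1$ and $F_2$ are independent, we now have $\Cov(Z_1,Z_2)=\sigma_1^2$. Hence $D=Z_2-Z_1$ is independent of $Z_1$, and Steps~2 and~3 apply.
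\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

The threshold of Pillai and Prabhakaran is the condition under which the two forward noises can be made physically degraded, with each keeping its joint law with the noise that the encoder learns. Given this, the theorem follows from two applications of the chain rule and from superposition coding.

We have proved only that \eqref{eq:thresh} is sufficient. For independent forward noises it is also necessary~\cite[Corollary~2]{RPPW21}. Necessity for other correlations is not addressed here.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sup}]
We use the usual superposition code, with Shannon's threshold decoder~\cite{Shannon57}. Fix $0<\delta<1$ and give message $j$ the rate $R_j=(1-\delta)\max\{r_j-2\delta,0\}$. Transmit during $m=\lceil(1-\delta)n\rceil$ of the $n$ channel uses, and send zero in the others. Message $j$ then has at most $2^{m(r_j-2\delta)}$ incorrect values.

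Draw independent words $U^m(w_2)$ with i.i.d.\ entries of law $P_U$. Given these, draw independent codewords $X^m(w_1,w_2)$ by passing $U^m(w_2)$ letter by letter through $P_{X|U}$. Let $p_j(y)$, $p_j(y|u)$ and $p_j(y|x)$ denote the density and conditional densities of $Y_j$, all of which are positive. Receiver $j$ looks for the unique $w_2$ such that
\[
\prod_{k=1}^m\frac{p_j(Y_{jk}|U_k(w_2))}{p_j(Y_{jk})}>2^{m(r_2-\delta)}.
\]
With this $w_2$, receiver~1 then looks for the unique $w_1$ such that
\[
\prod_{k=1}^m\frac{p_1(Y_{1k}|X_k(w_1,w_2))}{p_1(Y_{1k}|U_k(w_2))}>2^{m(r_1-\delta)}.
\]

For the true messages, the logarithms of these products are sums of i.i.d.\ terms with means $I(U;Y_j)$ and $I(X;Y_1|U)$, which are finite because $\E X^2<\infty$. Since $Y_2$ can be simulated from $Y_1$ using independent noise, $I(U;Y_1)\ge I(U;Y_2)$. By \eqref{eq:single} and the law of large numbers, the true messages pass all the tests with probability tending to one.

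For an incorrect $w_2$, the word $U^m(w_2)$ is independent of $Y_j^m$, so the first product has mean one. For the true $w_2$ and an incorrect $w_1$, the word $X^m(w_1,w_2)$ is conditionally independent of $Y_1^m$ given $U^m(w_2)$, so the second product has mean one. By Markov's inequality and the union bound, each of the three tests accepts some incorrect value with probability at most $2^{-m\delta}$.

By the law of large numbers again, the transmitted word has energy at most $nP$ with probability tending to one. Hence there are deterministic codebooks for which the probability of a decoding error or of excess energy tends to zero. Let the encoder send zeros in place of any word of excess energy. The resulting codes obey the power constraint and achieve $(R_1,R_2)$. Only the marginal channels to the two receivers were used, so this holds for every $\rho$. Letting $\delta\to0$ gives $(r_1,r_2)\in\Cno$.
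\end{IEEEproof}

\end{document}
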